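# Minimax Regret for s-Rectangular Robust Markov Decision Processes with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust reinforcement learning seeks policies that survive a change of dynamics between training and deployment. With continuous actions, one would like to learn such a policy online by reweighting a reference policy, in polynomial time and without assuming that exploration is free. We achieve this for $s$-rectangular total variation uncertainty, where the adversary has one budget $\rho$ per state and optimal policies must in general randomize. For $d$-dimensional linear MDPs with horizon $H$ and a fail state, we prove that the minimax regret over $K$ episodes is
$$\tilde\Theta\big(\min\{H,1/\rho\}\sqrt{dHK}\big)$$
for $\rho\le1/6$, once $K$ is polynomially large. The upper bound holds for every action space and needs no coverage assumption. It is attained in polynomial time by an algorithm that reweights samples from the reference policy. Compared with $(s,a)$-rectangular uncertainty, the dependence on the dimension falls from $d$ to $\sqrt d$, while long horizons cost an extra factor $\sqrt{\rho H}$.

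## 1 INTRODUCTION

A policy trained in a simulator is usually deployed under slightly different dynamics. Robust Markov decision processes (MDPs) model this by scoring a policy against the worst kernel in an uncertainty set around the simulator's nominal kernel (Iyengar, 2005; Nilim and El Ghaoui, 2005). In the online problem, the learner sees only nominal trajectories. It must explore while keeping its worst-case value high.

For large state spaces, much of the theory rests on linear function approximation (Liu and Xu, 2024; Liu et al., 2024). Gu et al. (2025) took up large action spaces, where greedy policies cannot be computed. Their algorithm reweights a reference policy by a softmax rule, and they give a regret bound of $\tilde O(d^2H^2\sqrt K)$ for a KL-regularized objective.

Three difficulties remain. That bound assumes that every policy explores every feature direction. The softmax rule needs an integral over actions, which at low temperature is as hard as the greedy step. Finally, the policy is stochastic only because of the added penalty, since their $d$-rectangular models otherwise have deterministic optimal policies.

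The standard model in which robustness itself requires randomization is the $s$-rectangular one (Wiesemann et al., 2013). The adversary divides one budget among the actions at each state, so a predictable policy is easy to attack. This leads to the question:

*What is the minimax regret of online robust RL when optimal policies must randomize, and can it be attained in polynomial time by reweighting samples from a reference policy?*

We answer it for total variation uncertainty around a linear MDP. With $L=\min\{H,1/\rho\}$, **the contributions** are the following.

- We give an algorithm with regret $\tilde O(L\sqrt{dHK}+\mathrm{poly}(d,H))$ on arbitrary state and action spaces, with no coverage assumption.
- Its running time is polynomial in $d,H,K,1/\rho$. It never maximizes or integrates a value function over the action space.
- We prove a matching lower bound $\Omega(L\sqrt{dHK})$. It holds on tabular instances, and shows that $s$-rectangular sets can be strictly harder to learn online than $(s,a)$-rectangular sets.

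**Notations.** We write $[V]_\alpha=\min\{V,\alpha\}$, $y_\pm=\max\{\pm y,0\}$ and $\|y\|_A^2=y^\top Ay$. Projection onto an interval $I$ is $\mathrm{clip}_I$. The nominal mean and variance of $V(s_{h+1})$ given $(s,a)$ are $P_hV(s,a)$ and $\mathbb V_hV(s,a)$. The expectation $\mathbb E_\pi$ is over a nominal trajectory of $\pi$. A tilde on $O$ or $\Theta$ hides logarithms of $d,H,K,1/\rho$. All functions and selections are assumed measurable, and functions indexed by $H+1$ are zero.

## 2 RELATED WORK

**Robust MDPs.** Planning with $s$-rectangular sets is well understood (Ho et al., 2021; Grand-Clément, 2026), as is its link to policy regularization (Derman et al., 2021). Yang et al. (2022) and Clavier et al. (2024) study tabular learning with a generative model.

In the online setting, Dong et al. (2022) state tabular regret bounds for $(s,a)$- and $s$-rectangular $\ell_1$ sets. Lu et al. (2024) later showed that sublinear regret requires an extra assumption such as a fail state. They proved $\tilde O(\sqrt{LH^2|\mathcal S||\mathcal A|K})$ regret for $(s,a)$-rectangular sets. For $d$-rectangular linear models, Liu et al. (2024) obtain $\tilde O(dHL\sqrt K)$ under a coverage assumption. Ghosh et al. (2025) treat general function approximation for $(s,a)$-rectangular sets. We know of no earlier tight online bound for $s$-rectangular sets.

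**Exploration in linear MDPs.** We build on Jin et al. (2020) and borrow several devices:

- separating the data that guide exploration from the data used for estimation (Auer, 2002; Wagenmaker et al., 2022);
- reward-free exploration (Wang et al., 2020);
- regression weighted by variance and uncertainty (Zhou and Gu, 2022; He et al., 2023);
- pessimistic value iteration with a reference function and stagewise data splitting (Jin et al., 2021; Xie et al., 2021).

Our reduction to sampled actions is related to smoothed benchmarks for continuous-action bandits (Krishnamurthy et al., 2020), although here the benchmark is the exact robust optimum. Foster et al. (2025) study sampling access to a reference policy for KL-regularized objectives.

## 3 PRELIMINARIES

Consider an MDP with state space $\mathcal S$, action space $\mathcal A$, horizon $H$, nominal kernels $P_h$ and known rewards $r_h(s,a)\in[0,1]$. A reference policy $\pi^{\rm ref}$ is given.

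**Assumption 3.1** (Linear MDP; Jin et al., 2020). We have $P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$. The features are known and satisfy $\|\phi\|_2\le1$. The signed measures $\mu_{h,i}$ are unknown and satisfy $\sum_{i=1}^d|\mu_{h,i}|(\mathcal S)^2\le d$.

**Assumption 3.2** (Fail state). There is an absorbing state $s^\dagger$ with zero reward.

Both hold in the setting of Gu et al. (2025).

### 3.1 The $s$-Rectangular Linear Robust MDP

**Definition 3.3.** Fix $\rho\in(0,1]$. At each $(h,s)$, the adversary may choose any kernels $(P'_a)_{a\in\mathcal A}$ with
$$\int \mathrm{TV}\big(P'_a,P_h(\cdot|s,a)\big)\,\pi^{\rm ref}_h(da|s)\le\rho .$$

For a uniform reference policy on a finite set, this is the usual constraint $\sum_a\mathrm{TV}\le|\mathcal A|\rho$. If $\pi^{\rm ref}$ has no atoms, the adversary can send any deterministic policy to $s^\dagger$ after one step.

For bounded $V\ge0$ and a distribution $u$ over actions, define
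$$\kappa_h^V(s,a,x)=\max_{\alpha\ge0}\{P_h[V]_\alpha(s,a)-\alpha x\},\qquad
T_h^uV(s)=\inf_{x}\int\big(r_h(s,a)+\kappa_h^V(s,a,x(a))\big)u(da).\tag{1}$$
The infimum is over *feasible* $x:\mathcal A\to[0,1]$, meaning $\int x\,d\pi^{\rm ref}_h(\cdot|s)\le\rho$. If $V(s^\dagger)=0$, then $\kappa_h^V(s,a,x)$ is the least mean of $V$ over the total variation ball of radius $x$ (Liu and Xu, 2024). The robust values are therefore given by the Bellman equations
$$V_h^\pi=T_h^{\pi_h}V_{h+1}^\pi,\qquad V_h^*=\sup_uT_h^uV_{h+1}^*.$$

The definition of $\kappa$ gives, for $V,W\ge0$ and $c\ge0$,
$$\kappa_h^V-\kappa_h^W\le P_h(V-W)_+,\qquad \kappa_h^{cV}=c\kappa_h^V,\qquad 0\le\kappa_h^V\le\min\{P_hV,(1-x)\|V\|_\infty\}.\tag{2}$$
Also, $\kappa_h^V$ is convex, nonincreasing and $\|V\|_\infty$-Lipschitz in $x$. Taking $x\equiv\rho$ shows that $V_h^*\le L_h:=\min\{H-h+1,1/\rho\}\le L$.

### 3.2 Learning Protocol

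In episode $k$, the learner chooses a stochastic Markov policy $\pi^k$. It runs $\pi^k$ in the nominal MDP from a fresh state $s_1\sim\nu$, where $\nu$ is unknown. Its regret is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\int\big(V_1^*-V_1^{\pi^k}\big)d\nu .$$
The learner can sample from $\pi^{\rm ref}$ and evaluate $\phi$ and $r$. It also knows a maximizer of the immediate reward $r_h(s,\cdot)$. Such knowledge is needed already for $H=1$, and is vacuous when rewards depend only on the state.

## 4 ALGORITHM DESIGN

Fix a large absolute constant $C_1$, and then a larger one $C_0$. The parameters are
$$\ell=C_0\log\frac{2dHK}{\rho},\quad N=\Big\lceil\frac{H^4K^2}\rho\Big\rceil,\quad \delta=(HK)^{-5},\quad R=2L\ell,\quad \beta=14\sqrt\ell,\quad B=32H^2,$$
$$\lambda=\frac1{dB^2},\quad \Pi=10^6d^3H^4\ell,\quad \varepsilon_0=\frac1{H^2\Pi},\quad \beta_0=C_1H^2\sqrt{\frac{dH\ell}{\varepsilon_0}},\quad n_0=\Big\lceil\frac{\beta_0^2d\ell}{\varepsilon_0^2}\Big\rceil .$$

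### 4.1 Reduction to Sampled Actions

On reaching $s$ at step $h$, draw $a_1,\dots,a_N\sim\pi_h^{\rm ref}(\cdot|s)$ independently, and let $a_0$ maximize $r_h(s,\cdot)$. The *sampled MDP* has state $(s,a_0,\dots,a_N)$, and its actions are the indices $0,\dots,N$. Its values $\tilde V$ are defined through (1), with feasible set
$$\Big\{x\in[0,1]^{N+1}:\ \tfrac1N\textstyle\sum_{i\ge1}x_i\le\rho\Big\}.$$
It satisfies Assumption 3.1 with the same features. Each of its Markov policies $\tilde\pi$ induces a Markov policy $\pi$ of the original MDP.

**Proposition 4.1.** For every $\tilde\pi$, averaging over the initial state,
$$\mathbb E[V_1^*-V_1^\pi]\le\mathbb E[\tilde V_1^*-\tilde V_1^{\tilde\pi}]+2/K.$$

For the upper bound we now work in the sampled MDP and drop the tildes. Let $\pi^*$ be its optimal policy.

### 4.2 Discounting by Accumulated Reward

With $(s,a)$-rectangular sets, errors decay by a factor $1-\rho$ per step. That fails here, because the adversary may spend its budget on rarely played actions. What remains true is that errors stop mattering once enough reward has been collected. Let $c_h=\sum_{t<h}r_t(s_t,a_t)$.

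**Proposition 4.2.** Let $\pi$ be a Markov policy and let $U_h,W_h$ take values in $[0,L]$. Suppose $U_h\le T_h^{\pi_h}U_{h+1}+f_h$ and $W_h\ge T_h^{\pi_h}W_{h+1}-g_h$ for all $h$, where $f_h,g_h\ge0$. Then
$$U_h(s)-W_h(s)\le Le^{-\ell}+\mathbb E_\pi\Big[\sum_{t\ge h}(f_t+g_t)(s_t)\mathbf 1\{c_t-c_h\le R\}\,\Big|\,s_h=s\Big].\tag{3}$$

We therefore discount exploration by $\gamma_h(s,a)=e^{-r_h(s,a)/R}$, and write $\Gamma_h=e^{-c_h/R}$. The objective itself is not discounted.

### 4.3 Estimated Backups and Warm-Up

Let $\mathcal G_h=[0,L_{h+1}]\cap\delta\mathbb Z$. A *table* is a function $z(s,a,\alpha)\in[0,\alpha]$, for $\alpha\in\mathcal G_h$, that estimates $P_h[V]_\alpha(s,a)$. It defines the backup
$$\mathsf T_h(s,u;z)=\min_{x\text{ feasible}}\sum_au_a\Big(r_h(s,a)+\max_{\alpha\in\mathcal G_h}\{z(s,a,\alpha)-\alpha x_a\}\Big)\in[0,L_h].\tag{4}$$
This is monotone and 1-Lipschitz in $z$. By the minimax theorem, $\max_u\{\mathsf T_h(s,u;z)+\langle u,y\rangle\}$ is the value of a linear program. The program minimizes $t$ over feasible $x$ subject to $t\ge y_a+r_h(s,a)+z(s,a,\alpha)-\alpha x_a$ for all $a,\alpha$. Its dual gives a maximizing $u$.

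The warm-up lasts $n^\circ$ episodes, with $n^\circ$ uniform on $\{1,\dots,n_0\}$. In episode $k$, form from the earlier step-$h$ transitions
$$\Lambda_h^k=I+\sum\phi\phi^\top,\qquad \hat P_h^kf(s,a)=\phi(s,a)^\top(\Lambda_h^k)^{-1}\sum\phi f(s_{h+1}).$$
Compute backward in $h$
$$Y_h^k(s)=\mathrm{clip}_{[\varepsilon_0,1]}\max_a\big\{\varepsilon_0+2\beta_0\|\phi(s,a)\|_{(\Lambda_h^k)^{-1}}+\hat P_h^kY_{h+1}^k(s,a)\big\},$$
and play the maximizing actions.

Then put $Y=Y^{n^\circ}$ and $\hat P=\hat P^{n^\circ}$, and compute backward
$$\bar z_h(\cdot,\cdot,\alpha)=\mathrm{clip}_{[0,\alpha]}\hat P_h[\bar V_{h+1}]_{\varepsilon_0\lfloor\alpha/\varepsilon_0\rfloor},\qquad \bar V_h=\max_u\mathsf T_h(\cdot,u;\bar z_h),$$
$$\bar v_h=\mathrm{clip}_{[0,H^2]}\Big(\hat P_h(\bar V_{h+1}^2)-\big(\mathrm{clip}_{[0,H]}\hat P_h\bar V_{h+1}\big)^2\Big).$$
Here $\bar V$ is a rough value function, $\bar v$ estimates its variance, and $Y$ measures the remaining uncertainty. Every later table is kept in
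$$I_h(s,a,\alpha)=\{y\in[0,\alpha]:|y-\bar z_h(s,a,\alpha)|\le HY_h(s)\}.$$

### 4.4 Exploration Around a Pessimistic Baseline

The main phase runs in epochs. Each epoch has a fixed pessimistic table $\check z$, called the *baseline*, with values and gaps
$$\check V_h(s)=\max_u\mathsf T_h(s,u;\check z_h),\qquad \Delta_h(s,u)=\check V_h(s)-\mathsf T_h(s,u;\check z_h)\ge0 .$$
Pessimism makes every policy with small gaps nearly optimal. It also makes the gaps of $\pi^*$ small once $\pi^*$ is well covered. The algorithm therefore explores by maximizing uncertainty minus gaps.

An epoch consists of pairs of episodes. Step $h$ of either episode in pair $k$ receives the weight
$$\omega=\Gamma_h/\sigma^2,\qquad \sigma^2=\bar v_h(s_h,a_h)+\Pi\big(Y_h(s_h)+\|\phi(s_h,a_h)\|_{(\Sigma_h^k)^{-1}}\big).\tag{5}$$
For a set $\mathcal D$ of episodes, let
$$\Sigma_h[\mathcal D]=\lambda I+\sum_{\mathcal D}\omega\phi\phi^\top,\qquad \hat P_h^{\mathcal D}f(s,a)=\phi(s,a)^\top\Sigma_h[\mathcal D]^{-1}\sum_{\mathcal D}\omega\phi f(s_{h+1}).$$
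With $\mathcal D$ the first episodes of the epoch's earlier pairs, set $\Sigma_h^k=\Sigma_h[\mathcal D]$. The policy $\pi_h^k(s)$ maximizes over $u$ the function
$$F_h^k(s,u)=\sum_au_a\Big((32\beta+2)\|\phi(s,a)\|_{(\Sigma_h^k)^{-1}}+\gamma_h(s,a)\hat P_h^{\mathcal D}X_{h+1}^k(s,a)\Big)-\Delta_h(s,u),\tag{6}$$
where $X_h^k(s)=\mathrm{clip}_{[0,BY_h(s)]}\max_uF_h^k(s,u)$.

The second episodes are divided at random among sets $\mathcal D_0,\dots,\mathcal D_H$. They are used only to build the next baseline. With $\Sigma_h$ the final value of $\Sigma_h[\mathcal D]$, the new $\check z_h$ and $\check V_h$ are computed backward from
$$\check z_h(\cdot,\cdot,\alpha)=\mathrm{clip}_{I_h}\Big(\hat P_h^{\mathcal D_0}[\bar V_{h+1}]_\alpha+\hat P_h^{\mathcal D_h}\big([\check V_{h+1}]_\alpha-[\bar V_{h+1}]_\alpha\big)-\beta\|\phi\|_{\Sigma_h^{-1}}\Big).\tag{7}$$

**Algorithm 1** (stopped after $K$ episodes in total)

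1. Run the warm-up and set $\check z_h=(\bar z_h-HY_h)_+$.
2. For $m=1,2,\dots$:
   1. Empty the sets $\mathcal D,\mathcal D_0,\dots,\mathcal D_H$.
   2. For $k=1,\dots,2^m$:
      - Compute $\pi^k$ by (6), play it, and add the episode to $\mathcal D$.
      - Play $\pi^k$ again and add the episode to $\mathcal D_j$. The label $j$ is drawn independently, with probabilities $p_0=1/2$ and $p_1=\dots=p_H=1/(2H)$.
   3. Replace the baseline using (7).

## 5 THEORETICAL RESULTS

**Theorem 5.1** (Upper bound). Under Assumptions 3.1 and 3.2, for every action space, reference policy and $\rho\in(0,1]$, Algorithm 1 satisfies
$$\mathrm{Reg}(K)=O\big(\ell^{3/2}L\sqrt{dHK}+d^{11}H^{24}\ell^5\big).$$
It uses $\mathrm{poly}(d,H,K,1/\rho)$ reference samples, elementary operations on reals, and linear programs of polynomial size.

**Theorem 5.2** (Lower bound). There are absolute constants $c,C>0$ with the following property. Let $d\ge5$, $H\ge4$, $0<\rho\le1/6$ and $K\ge CdH^5$. For every learner, some instance satisfying Assumptions 3.1 and 3.2 has
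$$\mathrm{Reg}(K)\ge cL\sqrt{dHK}.$$
The instance is tabular, with $O(d)$ states and four actions. If $\rho\ge1/H$, three actions and a uniform reference policy suffice.

**Remark 5.3** (Large action spaces become easier). With $(s,a)$-rectangular sets, the case $H=2$ contains linear bandits, for which $\Omega(d\sqrt K)$ regret is necessary (Dani et al., 2008). Sampling access is also insufficient there, since the only good action may have arbitrarily small reference mass. An $s$-rectangular adversary can cheaply disable such an action, so the robust optimum does not rely on it.

**Remark 5.4** (Long horizons become harder). With $(s,a)$-rectangular sets and a fail state, steps after $\rho^{-1}\log(HK)$ affect values by at most $1/K$. Truncating there, the bound of Lu et al. (2024) has leading term $\tilde O(\sqrt{|\mathcal S||\mathcal A|K/\rho^3})$. For $\rho H\gg1$, Theorem 5.2 exceeds this by $\sqrt{\rho H}$ up to logarithms.

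In the hard instance, a rarely played decoy action absorbs most of the adversary's budget. The best mixture of the other actions depends on how much the decoy absorbs, and measuring this is costly.

## 6 CONCLUSION

We determined the minimax regret of online $s$-rectangular robust linear MDPs up to logarithms, and attained it in polynomial time by reweighting reference samples. The additive term in Theorem 5.1 is large and has not been optimized. The result uses independent initial states; adaptively chosen contexts rule out a $\sqrt d$ rate already in finite-armed linear bandits (Jin, 2026). We make no claim for $d$-rectangular sets or for other divergences.

## A Dynamic Programming Principles

### A.1 Proof of Proposition 4.1

Let $\varepsilon=L(N\rho)^{-1/2}\le1/(HK)$, and let $\mathbb E_s$ average over the actions sampled at $s$. It suffices to show by backward induction that
$$\mathbb E_s\tilde V_h^{\tilde\pi}\le V_h^\pi(s)+(H-h+1)\varepsilon,\qquad \mathbb E_s\big(V_h^*(s)-\tilde V_h^*\big)_+\le(H-h+1)\varepsilon .$$

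*First inequality.* Put $q(a,x)=r_h(s,a)+\kappa_h^{V_{h+1}^\pi}(s,a,x)$, and let $\tilde q$ be its analogue for $\tilde V_{h+1}^{\tilde\pi}$. Since $[\cdot]_\alpha$ is concave, Jensen's inequality and the induction hypothesis give $\tilde q\le q+(H-h)\varepsilon$.

Fix a feasible $x$ of the original problem. Let $\hat b=\frac1N\sum_{i\ge1}x(a_i)$ and $\vartheta=\min\{1,\rho/\hat b\}$. The vector $(\vartheta x(a_i))_i$ is feasible in the sampled problem, so
$$\tilde V_h^{\tilde\pi}\le\sum_i\tilde\pi_h(i)\,q(a_i,x(a_i))+L(1-\vartheta)+(H-h)\varepsilon .$$
The variable $\hat b$ has mean at most $\rho$ and variance at most $\rho/N$. Hence $\mathbb E_s(1-\vartheta)\le\mathbb E_s(\hat b-\rho)_+/\rho\le(N\rho)^{-1/2}$. Take expectations, then the infimum over $x$.

*Second inequality.* Now define $q$ and $\tilde q$ from $V_{h+1}^*$ and $\tilde V^*_{h+1}$. By (2) and induction, $\tilde q\ge q-(H-h)\varepsilon$. The minimax theorem gives
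$$\tilde V_h^*\ge\tilde v-(H-h)\varepsilon,\qquad \tilde v=\min_{x\text{ feasible}}\max_iq(a_i,x_i).$$
It remains to show $\mathbb E_s(t-\tilde v)_+\le\varepsilon$ for each $t<V_h^*(s)$. If $t\le r_h(s,a_0)$, then $\tilde v\ge t$.

Otherwise $q(a,1)=r_h(s,a)\le t$ for every $a$, so $y(a)=\min\{x:q(a,x)\le t\}$ is well defined. Its reference mean $b$ exceeds $\rho$, since feasibility of $y$ would give $V_h^*(s)\le t$. Let $\hat b$ be its sample mean and $\vartheta=\min\{1,\hat b/b\}$.

If $\vartheta>0$, every feasible $x$ satisfies $\frac1N\sum_{i\ge1}\vartheta x_i<\hat b$. Some $i$ then has $\vartheta x_i<y(a_i)$, that is, $q(a_i,\vartheta x_i)>t$. Thus $\tilde v\ge t-L(1-\vartheta)$, which also holds trivially for $\vartheta=0$. Finally, $\mathbb E_s(1-\vartheta)\le(Nb)^{-1/2}\le(N\rho)^{-1/2}$. ∎

### A.2 Proof of Proposition 4.2

Let $\Phi_h(s,\vartheta)=((1-\vartheta)U_h(s)-W_h(s))_+$, which vanishes for $\vartheta\ge1$. For $\vartheta\in(0,1)$ and an action $a$ with reward $r$, put $\vartheta_a=\vartheta e^{r/(2L)}\le\vartheta(1+r/L)$. Since $\kappa_h^{U_{h+1}}\le L$, we have $(\vartheta_a-\vartheta)\kappa_h^{U_{h+1}}\le\vartheta r$. With (2), this gives for every radius $x$
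$$(1-\vartheta)\big(r+\kappa_h^{U_{h+1}}\big)\le r+\kappa_h^{(1-\vartheta_a)_+U_{h+1}}\le r+\kappa_h^{W_{h+1}}+P_h\Phi_{h+1}(\cdot,\vartheta_a).$$
Average over $a\sim\pi_h(s)$ and take the infimum over feasible $x$. This yields
$$\Phi_h(s,\vartheta)\le(f_h+g_h)(s)\mathbf 1\{\vartheta<1\}+\mathbb E_\pi[\Phi_{h+1}(s_{h+1},\vartheta_{a_h})\mid s_h=s].$$
Iterate from $\vartheta=e^{-\ell}$. At step $t$ the parameter equals $e^{-\ell+(c_t-c_h)/(2L)}$, which is below 1 only if $c_t-c_h<R$. Since $U_h-W_h\le Le^{-\ell}+\Phi_h(\cdot,e^{-\ell})$, we obtain (3). ∎

## B Proof of Main Results

### B.1 Proof of Theorem 5.1

Take $C_0$ so large that each of the finitely many polynomials in $d,H,K,1/\rho,\ell$ arising below is at most $e^{\ell/10}$. "With high probability" means outside an event of probability at most such a polynomial times $e^{-\ell}$. All quantities are polynomially bounded. A high-probability inequality therefore holds in expectation, up to an additive $O(1/K)$.

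Since $\check z_h\in I_h$, every baseline satisfies
$$|\check V_h-\bar V_h|\le HY_h.\tag{8}$$
The *width* of a baseline built by (7) is
$$\eta_h(s,a)=\min\{2\beta\|\phi(s,a)\|_{\Sigma_h^{-1}},\,2HY_h(s)\}.$$
The initial baseline has width $2HY_h(s)$. For the baseline used in epoch $m$, put
$$\mathrm{Err}_m=\mathbb E_{\pi^*}\sum_h\Gamma_h\eta_h(s_h,a_h),\qquad \mathrm{Gap}_m(\pi)=\mathbb E_\pi\sum_h\Gamma_h\Delta_h(s_h,\pi_h(s_h)).$$
The proof uses three technical lemmas.

**Lemma B.1** (Warm-up). We have $\mathbb E\int Y_1d\nu\le5H\varepsilon_0$. With high probability, for all $h,s,a$ and $\alpha\in\mathcal G_h$:

- (a) $P_hY_{h+1}(s,a)\le Y_h(s)$;
- (b) $P_h[V]_\alpha(s,a)\in I_h(s,a,\alpha)$ whenever $V\ge0$ and $|V-\bar V_{h+1}|\le HY_{h+1}$;
- (c) $|\bar v_h-\mathbb V_h\bar V_{h+1}|(s,a)\le3H^2Y_h(s)$.

**Lemma B.2** (Baseline). With high probability, in each epoch $m$ and for every Markov policy $\pi$:

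- (a) $\int(V_1^*-V_1^\pi)d\nu\le3\,\mathrm{Err}_m+3\,\mathrm{Gap}_m(\pi)+O(1/K)$;
- (b) $\mathrm{Gap}_m(\pi^*)\le4\,\mathrm{Err}_m+O(1/K)$;
- (c) $\mathbb E_\pi\sum_h\Gamma_h\mathbb V_h\check V_{h+1}(s_h,a_h)=O(LR+L\,\mathrm{Gap}_m(\pi))$.

**Lemma B.3** (Exploration). With high probability, for each pair $k$ of each epoch $m$,
$$16\,\mathrm{Err}_{m+1}-\mathrm{Gap}_m(\pi^*)\le\int X_1^kd\nu\le36\beta\,\mathbb E_{\pi^k}\sum_h\Gamma_h\|\phi(s_h,a_h)\|_{(\Sigma_h^k)^{-1}}-\mathrm{Gap}_m(\pi^k).$$

*Proof of the theorem.* Completing the last epoch only increases regret, so we assume it is complete. Summing over the first episodes of epoch $m$, let
$$S_m=\mathbb E\sum_{k,h}\Gamma_h\|\phi\|_{(\Sigma_h^k)^{-1}}.$$

By (5), $\omega\le1/(\Pi\varepsilon_0)=H^2$ and $\omega\|\phi\|^2_{(\Sigma_h^k)^{-1}}\le\lambda^{-1/2}/\Pi\le1$. The elliptical potential inequality, which follows from $y\le2\log(1+y)$ on $[0,1]$, gives
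$$\sum_k\omega\|\phi\|^2_{(\Sigma_h^k)^{-1}}\le2\log\frac{\det\Sigma_h}{\det\lambda I}\le d\ell .$$
By Cauchy–Schwarz, $S_m^2\le dH\ell\cdot\mathbb E\sum_{k,h}\Gamma_h\sigma^2$.

Lemma B.1(a,c) and (8) give
$$\sigma^2\le2\mathbb V_h\check V_{h+1}+2\Pi Y_h+\Pi\|\phi\|_{(\Sigma_h^k)^{-1}}.$$
By Lemma B.1, $\mathbb E\sum_hY_h(s_h)\le5/\Pi$ in each episode, apart from the failure event. Since $X^k_1\ge0$, Lemma B.3 gives
$$\mathbb E\sum_k\mathrm{Gap}_m(\pi^k)\le36\beta S_m+O(1).\tag{9}$$
Using Lemma B.2(c) and $L\beta\le\Pi$, we obtain $S_m^2=O\big(dH\ell(2^mLR+\Pi S_m)\big)$. Hence
$$S_m=O\big(\ell L\sqrt{dH2^m}+dH\ell\Pi\big).\tag{10}$$

Let $E_m=2^m\,\mathbb E\,\mathrm{Err}_m$, so that $E_1\le4H^2$. Sum Lemma B.3 over $k$ and apply Lemma B.2(b). This gives
$$8E_{m+1}\le4E_m+36\beta S_m+O(1),$$
so $\sum_mE_m=O(H^2+\ell+\beta\sum_mS_m)$.

By Lemma B.2(a) and (9), epoch $m$ costs $O(E_m+\beta S_m+1)$. By (10), the main phase therefore costs
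$$O\big(\ell^{3/2}L\sqrt{dHK}+dH\Pi\ell^{5/2}\big).$$
The warm-up costs at most $Hn_0=O(d^{11}H^{24}\ell^5)$. Proposition 4.1 adds at most 2.

For the computational claim, each value function is stored through polynomially many regression vectors and matrices. Evaluating it at a state takes a constant number of the linear programs in Section 4.3. These have $O(N)$ variables and $O(NH/\delta)$ constraints. Evaluations are needed only at visited states. ∎

### B.2 Proof of Theorem 5.2

**Construction.** Set
$$H_0=\lfloor H/2\rfloor,\quad J=\lfloor(d-2)/3\rfloor,\quad b=\max\{3\rho,1/H_0\}\le\tfrac12,\quad v=\frac1{48bH_0}\le\frac1{48},\quad \epsilon=\sqrt{\frac{Jb}{100vK}}.$$
The assumption on $K$ ensures $\epsilon\le\tau:=bv^2$.

The states are $1,\dots,J$, a good state $g$, and $s^\dagger$. The initial state is uniform on $\{1,\dots,J\}$. Actions $1,2,3$ each have reference mass $\rho/b$. Action $0$ has the remaining mass, earns nothing, and leads to $s^\dagger$. Perturbing it is useless, so the budget constraint is $x_1+x_2+x_3\le b$. If $\rho\ge1/H$, then $b=3\rho$ and action $0$ can be deleted.

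For $h>H_0$, actions $1,2,3$ keep the state fixed. They earn $1$ at $g$ and $v$ at each state $j\le J$. Thus $V^*_{H_0+1}(g)=M$ and $V^*_{H_0+1}(j)=vM$, where
$$M=\frac3b\big(1-(1-b/3)^{H-H_0}\big)\in[L/4,\,3/b].$$
For $h\le H_0$, these actions keep $g$ fixed and earn $bM/3\le1$ there, so $V_h^*(g)=M$. At a state $j\le J$ and a step $h\le H_0$:

- action 1 earns $bv^2M\le1$ and stays at $j$;
- action 2 earns nothing and stays at $j$;
- action 3, the decoy, earns nothing, moves to $g$ with probability $y=b+\theta_{j,h}\epsilon$, and otherwise stays at $j$.

The signs $\theta_{j,h}\in\{\pm1\}$ are unknown. One-hot features use $3J+2\le d$ coordinates: one for each pair $(j,a)$ with $a\ne0$, one for the nonzero actions at $g$, and one for all pairs that lead to $s^\dagger$.

**Step 1: optimal values.** Fix $j$ and $h\le H_0$, and measure values in units of $M$. Let $w=V^*_{h+1}(j)/M$. We show inductively that $|w-v|\le2v\epsilon(H_0-h)$, which implies $|w-v|\le v/1000$.

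The action values as functions of the radius are
$$q_1(x)=bv^2+(1-x)w,\qquad q_2(x)=(1-x)w,\qquad q_3(x)=y-x+(1-y)w\quad(x\le y).$$
The budget needed to bring all three down to $w$ exceeds $b$ by
$$\zeta=bv^2/w+y(1-w)-b=\theta_{j,h}\epsilon(1-w)+b(v^2/w-w).$$
The last term has absolute value at most $3b|w-v|\le6bvH_0\epsilon=\epsilon/8$. So $\zeta$ has sign $\theta_{j,h}$, and $|\zeta|\in[3\epsilon/4,9\epsilon/8]$. Define
$$t=w+\begin{cases}\zeta w/(1+w),&\theta_{j,h}=+1,\\ \zeta w/(2+w),&\theta_{j,h}=-1,\end{cases}\qquad
x^*=\Big(\frac{bv^2+w-t}w,\ \frac{(w-t)_+}w,\ y(1-w)+w-t\Big).$$
The coordinates of $x^*$ are nonnegative and sum to $b$. Since $\epsilon\le bv^2$,
$$v\epsilon/3\le|t-w|\le2v\epsilon,\qquad 0.9bv\le x_1^*\le1.1bv,\qquad x_2^*\le bv/40,\qquad y-x_3^*\ge0.9bv.\tag{11}$$
Each $x_a^*$ is the least radius with $q_a\le t$, and going below $t$ needs a larger total budget. By the minimax theorem, $V_h^*(j)/M=t$. With (11), this closes the induction.

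**Step 2: one-step losses.** Let a policy play $u=(u_0,\dots,u_3)$ at $(j,h)$. By (11), the following three perturbations are feasible:

- $x^*$ itself;
- $x^*$ with $bv/2$ moved from action 1 to action 3;
- $x^*$ with $x_2^*$ moved from action 2 to action 1.

Each has $x_1,x_2\le2bv$ and $x_3\le y$. The largest of the three losses $t-\sum_au_aq_a(x_a)$ is
$$\psi=u_0t+u_2(t-w)_++\max\Big\{0,\ \frac{bv}2(u_3-wu_1),\ (w-t)_+(u_1-u_2)\Big\}.$$
Put $\bar\psi=\min\{\psi,\tau\}$. Then
$$u_0\le2\psi/v,\qquad u_3\le2v+2\psi/(bv),\qquad u_3\le2v+\bar\psi/\tau.\tag{12}$$

Call $u$ *wrong* if either $\theta_{j,h}=+1$ and $u_2\ge1/4$, or $\theta_{j,h}=-1$ and $u_2<1/4$. In the second case, at least one of $u_1\ge1/2$, $u_3\ge1/8$ and $u_0\ge1/8$ holds. In every case, (11) and (12) give
$$\bar\psi\ge v\epsilon/12\quad\text{whenever }u\text{ is wrong}.\tag{13}$$

**Step 3: the losses accumulate.** Let $D_h=(V_h^*(j)-V_h^\pi(j))/M\ge0$. Use the perturbation that attains $\psi_h$. It sends mass to $s^\dagger$, taking it from $j$ for actions 1 and 2 and from $g$ for action 3. By (12), the probability $p$ of remaining at $j$ satisfies
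$$p\ge1-u_0-2bv-2bu_3\ge1-6bv-6\psi_h/v.$$
Since $V^\pi_{h+1}(g)\le M$, we have $D_h\ge\psi_h+pD_{h+1}$.

Let $\underline D_h=\frac12\sum_{i=h}^{H_0}(1-6bv)^{i-h}\bar\psi_i$, which is at most $H_0\tau/2=v/96$. If $D_{h+1}\ge\underline D_{h+1}$, then
$$D_h\ge\tfrac{15}{16}\psi_h+(1-6bv)\underline D_{h+1}\ge\underline D_h.$$
Since $(1-6bv)^{H_0}\ge7/8$, it follows that $D_1\ge\frac13\sum_{h\le H_0}\bar\psi_h$. Let $Z_{j,h}$ be the sum of $\bar\psi$ at $(j,h)$ over the $K$ policies played. Then
$$\mathrm{Reg}(K)\ge\frac M{3J}\sum_{j\le J}\sum_{h\le H_0}\mathbb EZ_{j,h}.\tag{14}$$

**Step 4: testing.** Take two instances that differ only in $\theta_{j,h}$, with expectations $\mathbb E_+$ and $\mathbb E_-$. We claim that
$$\mathbb E_+Z_{j,h}+\mathbb E_-Z_{j,h}\ge Kv\epsilon/24.$$
We may assume $\mathbb E_+Z_{j,h}\le Kv\epsilon$. An episode starts at $j$ with probability $1/J$, independently of its policy. By (12) and $\epsilon\le\tau$, the expected number of decoy plays at $(j,h)$ under the first instance is at most $3vK/J$.

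Each such play contributes at most $16\epsilon^2/b$ to the KL divergence between the two laws of the history. That divergence is thus at most $48vK\epsilon^2/(Jb)<1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. In each episode, the two probabilities of being wrong at $(j,h)$ therefore sum to at least $1/2$, and (13) proves the claim.

Averaging (14) over all sign vectors gives an instance with
$$\mathrm{Reg}(K)\ge\frac{MH_0Kv\epsilon}{144}=\frac{M\sqrt{JH_0K}}{1440\sqrt{48}}\ge cL\sqrt{dHK}.\qquad∎$$

## C Proof of Technical Lemmas

Assumption 3.1 gives $\|\mu_hf\|_2\le\sqrt d\|f\|_\infty$, where $\mu_hf=\int f\,d\mu_h$. On the event of Lemma B.1, the weights (5) satisfy
$$\omega\|\phi\|_{(\Sigma_h^k)^{-1}}\le1/\Pi,\qquad \omega P_hY_{h+1}\le1/\Pi,\qquad \omega\mathbb V_h\bar V_{h+1}\le1.\tag{15}$$
In all proofs after that of Lemma B.1, we condition on a warm-up in this event.

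### C.1 Proof of Lemma B.1

For the analysis, run the warm-up for all $n_0$ episodes. We use Lemma D.4 of Jin et al. (2020). For a fixed class of functions bounded by $b$, with sup-norm $\epsilon$-covering number $\mathcal N$, it states that with probability at least $1-p$, for all $k$ and all $f$ in the class,
$$\Big\|\sum_{\tau<k}\phi_\tau\big(f(s^\tau_{h+1})-P_hf(s_h^\tau,a_h^\tau)\big)\Big\|^2_{(\Lambda_h^k)^{-1}}\le4b^2\Big(\frac d2\log(k+1)+\log\frac{\mathcal N}p\Big)+8k^2\epsilon^2 .$$

The functions $Y_h^k$ are Lipschitz in one vector and one $d\times d$ matrix. The function $\bar V_h$ is Lipschitz in at most $H/\varepsilon_0+1$ vectors, and so are its square and its truncations at multiples of $\varepsilon_0$. All these parameters have polynomial norm. For $\epsilon=p=e^{-\ell}$, we therefore have $\log\mathcal N=O(dH\ell/\varepsilon_0)$.

Take $b=H^2$ and add the ridge bias $\sqrt dH^2$. With high probability, all these functions satisfy
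$$|\hat P_h^kf-P_hf|\le\beta_0\|\phi\|_{(\Lambda_h^k)^{-1}}.\tag{16}$$
Writing $\Lambda_h=\Lambda_h^{n^\circ}$, it follows that
$$Y_h(s)\ge\min\{1,\ \varepsilon_0+\beta_0\|\phi(s,a)\|_{\Lambda_h^{-1}}+P_hY_{h+1}(s,a)\}.$$
This proves (a). For (b), $|P_h[V]_\alpha-\bar z_h|$ is bounded both by $H$ and by $HP_hY_{h+1}+\varepsilon_0+\beta_0\|\phi\|_{\Lambda_h^{-1}}$. For (c), the error is bounded both by $H^2$ and by $(1+2H)\beta_0\|\phi\|_{\Lambda_h^{-1}}$.

At the played action, (16) gives $Y_h^k\le\varepsilon_0+3\beta_0\|\phi\|_{(\Lambda_h^k)^{-1}}+P_hY_{h+1}^k$. The elliptical potential inequality gives $\sum_{k\le n_0}\|\phi\|_{(\Lambda_h^k)^{-1}}\le\sqrt{n_0d\ell}$. Averaging over $n^\circ$,
$$\mathbb E\int Y_1d\nu\le H\varepsilon_0+3H\beta_0\sqrt{d\ell/n_0}+\mathbb P\big((16)\text{ fails}\big)\le5H\varepsilon_0.\qquad∎$$

### C.2 Proof of Lemma B.2

We use a supporting lemma.

**Lemma C.1** (Pessimism). With high probability, each baseline admits functions $\xi_h\ge0$, with $\int\xi_1d\nu\le2H\delta$ and $P_h\xi_{h+1}\le2H\delta$, such that for all $h,s,u$,
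$$T_h^u\check V_{h+1}(s)-\sum_au_a\eta_h(s,a)-\xi_h(s)\le\check V_h(s)-\Delta_h(s,u)\le T_h^u\check V_{h+1}(s)+\xi_h(s).\tag{17}$$

Let $D_h=V_h^*-\check V_h$ and $g_h(s)=\sum_a\pi_h^*(a|s)\eta_h(s,a)+\xi_h(s)$. Proposition 4.2, applied to $\pi^*$ with $U=V^*$ and $W=\check V$, gives
$$D_h(s)_+\le Le^{-\ell}+\mathbb E_{\pi^*}\Big[\sum_{t\ge h}g_t(s_t)\mathbf 1\{c_t-c_h\le R\}\Bigm|s_h=s\Big].\tag{18}$$

*(a)* Apply Proposition 4.2 also to $\pi$, with $U=\check V$, $W=V^\pi$ and $f_h=\Delta_h(\cdot,\pi_h)+\xi_h$. Add the result to (18) at $h=1$, and use $\mathbf 1\{c_t\le R\}\le3\Gamma_t$.

*(b)* By (2) and the right side of (17), $(D_h)_-\le\xi_h+\max_aP_h(D_{h+1})_-$. Hence $(D_h)_-\le\xi_h+2H^2\delta$. By (2) and the left side of (17),
$$\Delta_h(s,\pi_h^*)\le g_h(s)-D_h(s)+\mathbb E_{\pi^*}[D_{h+1}(s_{h+1})_+\mid s_h=s].$$
Multiply by $\Gamma_h$, take expectations and sum by parts:
$$\mathrm{Gap}_m(\pi^*)\le\mathbb E_{\pi^*}\sum_h\Big(\Gamma_hg_h(s_h)+(\Gamma_h-\Gamma_{h+1})D_{h+1}(s_{h+1})_+\Big)+O(1/K).$$
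Insert (18). The total coefficient of $g_t(s_t)$ is
$$\Gamma_t+\sum_{h<t:\ c_t-c_{h+1}\le R}(\Gamma_h-\Gamma_{h+1}).$$
It telescopes to $\Gamma_{h'}$ for an index $h'$ with $c_t-c_{h'}\le R+1$. So it is at most $e^{1+1/R}\Gamma_t\le4\Gamma_t$.

*(c)* Let $v_h=\check V_h(s_h)$ and $y_h=\mathbb E_\pi[v_{h+1}|s_h]$. The law of total variance bounds the left side of (c) by
$$\mathbb E_\pi\sum_h\Gamma_h(v_{h+1}^2-v_h^2)+\mathbb E_\pi\sum_h\Gamma_h(v_h^2-y_h^2).$$
Summation by parts bounds the first sum by $\sum_h(\Gamma_h-\Gamma_{h+1})v_{h+1}^2\le L^2$. By (2) and (17),
$$v_h^2-y_h^2\le2L(v_h-y_h)_+\le2L\big(\mathbb E_\pi[r_h|s_h]+\Delta_h(s_h,\pi_h)+\xi_h(s_h)\big).$$
Finally, $\Gamma_hr_h\le2R(\Gamma_h-\Gamma_{h+1})$, so $\sum_h\Gamma_hr_h\le2R$. ∎

### C.3 Proof of Lemma B.3

We use a second supporting lemma.

**Lemma C.2** (Planning error). With high probability, the regressions in (6) satisfy, everywhere and for all $k,h$,
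$$|\hat P_h^{\mathcal D}X_{h+1}^k-P_hX_{h+1}^k|\le2\|\phi\|_{(\Sigma_h^k)^{-1}}.$$

On this event, $F_h^k(s,u)$ lies between the values at $c=32\beta$ and $c=36\beta$ of
$$\sum_au_a\Big(c\|\phi(s,a)\|_{(\Sigma_h^k)^{-1}}+\gamma_h(s,a)P_hX_{h+1}^k(s,a)\Big)-\Delta_h(s,u).$$
Some $u$ has zero gap, so $\max_uF_h^k\ge0$. Hence $X_h^k(s)\le F_h^k(s,\pi_h^k(s))$. Unrolling this along $\pi^k$ gives the upper bound.

For the lower bound, let $\eta'$ be the width of the next baseline and define
$$W_h(s)=\mathbb E_{\pi^*}\Big[\sum_{t\ge h}\frac{\Gamma_t}{\Gamma_h}\big(16\eta_t'(s_t,a_t)-\Delta_t(s_t,\pi^*_t)\big)\Bigm|s_h=s\Big].$$
Since $\eta'_t\le2HY_t$, Lemma B.1(a) gives $W_h\le BY_h$. Since $\Sigma_h\succeq\Sigma_h^k$, we have $16\eta'_h\le32\beta\|\phi\|_{(\Sigma_h^k)^{-1}}$. Thus $X_{h+1}^k\ge W_{h+1}$ implies
$$X_h^k\ge\min\{BY_h,F_h^k(\cdot,\pi_h^*)\}\ge W_h.$$
Integrating at $h=1$ finishes the proof. ∎

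## D Proof of Supporting Lemmas

Fix an epoch and a step $h$, and condition on the history before the epoch. Put $\iota=5d^2\ell$. A ball of polynomial radius in dimension at most $3d^2$ has an $e^{-\ell}$-net with at most $e^{\iota-\ell}$ points. The sums below have polynomial Lipschitz constants, so passing to a net point changes them by at most 1.

### D.1 Proof of Lemma C.1

*Step 1: the second episodes inherit the covariance.* Write $\Sigma^{(j)}=\Sigma_h[\mathcal D_j]$. We show that, with high probability,
$$\Sigma^{(j)}\succeq p_j\Sigma_h/8.\tag{19}$$
Let $\varrho=\lambda^{-1/2}/\Pi$. For fixed $y\in\mathbb R^d$, let $A_k$ and $A_k'$ be the values of $\min\{1,\omega\langle\phi,y\rangle^2/\varrho\}$ in the two episodes of pair $k$. Given the past, they are independent and identically distributed, with some mean $\bar A$. If $\chi_k$ indicates label $j$, then
$$\mathbb E\big[e^{p_jA_k/2-2\chi_kA'_k}\mid\text{past}\big]\le(1+0.65p_j\bar A)(1-0.86p_j\bar A)\le1 .$$
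Markov's inequality and a net now give, with high probability, for all $\|y\|_2\le\lambda^{-1/2}$,
$$p_j\sum_kA_k\le4\sum_k\chi_kA'_k+3\iota.$$
If $\|y\|_{\Sigma_h}=1$, then (15) gives $\omega\langle\phi,y\rangle^2\le\varrho$, so the truncation is inactive. Multiply by $\varrho$ and add $p_j\lambda\|y\|_2^2$ to obtain
$$p_j\le4\|y\|^2_{\Sigma^{(j)}}+3\iota\varrho.$$
Since $3\iota\varrho\le p_j/2$, this proves (19).

*Step 2: concentration at a fixed point.* Fix $(s,a,\alpha)$ and write $\phi=\phi(s,a)$. Equation (7) regresses $f=[\bar V_{h+1}]_\alpha$ on $\mathcal D_0$, and $f=[\check V_{h+1}]_\alpha-[\bar V_{h+1}]_\alpha$ on $\mathcal D_h$.

For $j\in\{0,h\}$, condition on the following: all first episodes, all labels, all second episodes outside $\mathcal D_j$, and the first $h$ state-action pairs of each episode in $\mathcal D_j$. This determines $f$, because $\check V_{h+1}$ does not use $\mathcal D_h$. It also determines the weights and the event (19). The next states in $\mathcal D_j$ remain independent with their nominal laws, because second episodes never influence the policies of their epoch.

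Truncation does not increase variance. By (8) and (15), both regressions therefore have $|f|\le H$ and $\omega\mathbb V_hf\le2p_j$. The error $\hat P_h^{\mathcal D_j}f-P_hf$ at $(s,a)$ equals
$$\sum_{\tau\in\mathcal D_j}\omega_\tau\,\phi^\top(\Sigma^{(j)})^{-1}\phi_\tau\big(f(s^\tau_{h+1})-P_hf(s_h^\tau,a_h^\tau)\big)-\lambda\phi^\top(\Sigma^{(j)})^{-1}\mu_hf .$$
On (19), the sum has variance at most $2p_j\|\phi\|^2_{(\Sigma^{(j)})^{-1}}\le16\|\phi\|^2_{\Sigma_h^{-1}}$. Each summand has absolute value at most $(32H^2/\Pi)\|\phi\|_{\Sigma_h^{-1}}\le\|\phi\|_{\Sigma_h^{-1}}/\ell$. The last term has absolute value at most $(4H^{3/2}/B)\|\phi\|_{\Sigma_h^{-1}}$.

By Bernstein's inequality, the error exceeds $7\sqrt\ell\,\|\phi\|_{\Sigma_h^{-1}}$ in absolute value with probability at most $2e^{-\ell}$.

*Step 3: exceptional states.* Let $\mathcal N_h$ be the set of states at which one of these bounds fails for some $(a,\alpha)$. A fixed state lies in $\mathcal N_h$ while (19) holds with probability at most $4(N+1)|\mathcal G_h|e^{-\ell}$.

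Put $m_1=\nu$ and $m_h=\sum_i|\mu_{h-1,i}|$ for $h>1$. These measures are deterministic and have mass at most $d$. Moreover, $m_h$ dominates every $P_{h-1}(\cdot|s,a)$. By Fubini's theorem and Markov's inequality, $m_h(\mathcal N_h)\le\delta$ with high probability.

Outside $\mathcal N_h$, the two errors total at most $\beta\|\phi\|_{\Sigma_h^{-1}}$. By (8) and Lemma B.1(b), $P_h[\check V_{h+1}]_\alpha$ lies in $I_h$, an interval of length at most $2HY_h$. Therefore
$$0\le P_h[\check V_{h+1}]_\alpha-\check z_h\le\eta_h\qquad\text{outside }\mathcal N_h .$$
For the initial baseline this holds everywhere, since $\check z_h$ is the lower end of $I_h$.

Restricting $\alpha$ to $\mathcal G_h$ lowers the backup (1) by at most $\delta$. On $\mathcal N_h$, both the true and the estimated backup lie in $[0,H]$. Hence (17) holds with $\xi_h=\delta+H\mathbf 1_{\mathcal N_h}$. ∎

### D.2 Proof of Lemma C.2

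The gaps and $Y$ are fixed during the epoch. Each $X_{h+1}^k$ therefore belongs to a fixed class of functions with $0\le f\le BY_{h+1}$. The class is Lipschitz in one vector and one $d\times d$ matrix, both of polynomial norm.

For fixed $f$ in the class and fixed $y\in\mathbb R^d$, define from the first episodes
$$Z_\tau=\mathbf 1\{\|y\|_{\Sigma_h^\tau}\le3\iota\}\,\omega_\tau\langle\phi_\tau,y\rangle\big(f(s^\tau_{h+1})-P_hf(s_h^\tau,a_h^\tau)\big).$$
These are martingale differences. By (15), $|Z_\tau|\le3\iota B/\Pi\le1$, and the conditional variance is at most $(B^2/\Pi)\,\omega_\tau\langle\phi_\tau,y\rangle^2$. Use $e^z\le1+z+z^2$ for $|z|\le1$, Markov's inequality, and a net over $(f,y)$. With high probability, for all $k$ and all net points,
$$\sum_{\tau<k}Z_\tau\le\iota+(B^2/\Pi)\|y\|^2_{\Sigma_h^k}.$$

Now take $f=X_{h+1}^k$, and let
$$S=\sum_{\tau<k}\omega_\tau\phi_\tau\big(f(s^\tau_{h+1})-P_hf(s_h^\tau,a_h^\tau)\big).$$
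If $S\ne0$, take $y=2\iota(\Sigma_h^k)^{-1}S/\|S\|_{(\Sigma_h^k)^{-1}}$. The nearest net point has $\Sigma_h^k$-norm at most $3\iota$, so all its indicators equal 1. Thus
$$2\iota\|S\|_{(\Sigma_h^k)^{-1}}\le\iota+9\iota^2B^2/\Pi+1\le2\iota .$$
The ridge bias satisfies $\lambda\|\mu_hf\|_{(\Sigma_h^k)^{-1}}\le\sqrt{\lambda d}\,B=1$. Cauchy–Schwarz completes the proof. ∎
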